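\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\rH}{\mathrm{H}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\T}{\mathcal{T}_N}
\newcommand{\Ts}{\mathcal{T}^*_N}
\newcommand{\G}{\bm{G}_N}
\newcommand{\Pe}{\mathcal{P}^{\epsilon}_N}
\newcommand{\Ee}{E^{\epsilon}_N}
\newcommand{\xe}{\bm{x}^{\epsilon}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nm}[1]{\|#1\|}

\title{A residual proof of the error bound for numerical frame approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Approximation by finitely many elements of a frame leads to a Gram system that is often severely ill-conditioned. Adcock and Huybrechs showed that if the singular values of size at most $\epsilon$ are discarded, then the resulting error is no larger than the error of any expansion in the same elements plus $\sqrt{\epsilon}$ times the norm of its coefficients. We prove this theorem directly from the definition of the regularized solution, by two applications of the Cauchy--Schwarz inequality to its residual. The singular functions, the orthogonal projection and the operator estimate used in earlier proofs are not needed. The constants are unchanged, and the proof applies to every finite family in a Hilbert space. It uses only two scalar properties of the solution, so it also covers other solvers with those properties. A variant gives the accompanying coefficient bounds in a slightly stronger form. As in the original theorem, arithmetic is exact throughout.
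\end{abstract}

\paragraph{Keywords} frames, function approximation, truncated singular value decomposition, residual

\paragraph{AMS subject classifications} 42C15, 41A65, 65F22

\section{Introduction}

Redundancy makes frames easy to construct, but it also makes their finite subsets nearly linearly dependent. The coefficients of a best approximation may then be far too large to compute with. The main theorem of Adcock and Huybrechs \cite{AH} explains why regularization helps: the regularized approximation is accurate as soon as \emph{some} accurate expansion has coefficients of moderate size. This paper gives a simpler proof of that theorem.

\subsection{Regularized approximation with frames}

Let $\{\phi_n\}_{n\in I_N}$ be $N$ elements of a Hilbert space $\rH$, with Gram matrix $\G$, and write $\T\bm{z}=\sum_{n\in I_N}z_n\phi_n$. An expansion $\T\bm{x}$ is a best approximation to $f\in\rH$ when
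\begin{equation}\label{system}
\G\bm{x}=\bm{y},\qquad \bm{y}=\{\ip{f}{\phi_n}\}_{n\in I_N}.
\end{equation}
Given $\epsilon>0$, the truncated Singular Value Decomposition (SVD) inverts $\G$ only on the eigenvectors whose eigenvalues exceed $\epsilon$. This produces a coefficient vector $\xe$ and an approximation $\Pe f=\T\xe$.

\subsection{Overview and main results}

The theorem in question is the first theorem of \cite[\S5.3]{AH}. It states that, for every $f\in\rH$ and $\epsilon>0$,
\begin{equation}\label{main}
\nm{f-\Pe f}\leq \Ee(f),\qquad
\Ee(f)=\inf\left\{\nm{f-\T\bm{z}}+\sqrt{\epsilon}\,\nm{\bm{z}}:\bm{z}\in\bbC^N\right\}.
\end{equation}
After fixing notation in \S\ref{s:prelim}, we prove it as Theorem \ref{t:error}. The idea is to examine a single vector, the residual $\bm{y}-\G\xe$ of \eqref{system}. This vector is the part of the data that was discarded. It is therefore orthogonal to $\xe$, and its Rayleigh quotient is at most $\epsilon$. These two facts imply \eqref{main} in two lines.

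The proof of \eqref{main} is complete in \S\ref{ss:error} and relies on nothing that comes later. In \S\ref{ss:coeff} we recover the other two theorems of \cite[\S5.3]{AH}, on conditioning and on the coefficients. In particular, the separate bounds given there for the error and for $\nm{\xe}$ merge into
\[
\nm{f-\Pe f}^2+\epsilon\nm{\xe}^2\leq \Ee(f)^2 .
\]
The frame condition is needed only to compare $\xe$ with the frame coefficients of $f$. In \S\ref{ss:discussion} we compare the proof with its predecessors and apply it to a solver that computes no SVD.

\subsection{Relation to existing work}

The bound \eqref{main} grew out of the analysis of Fourier extensions in \cite{AHM}. Its proof in \cite{AH} constructs orthogonal singular functions in $\rH$, identifies $\Pe$ as an orthogonal projection, and estimates the effect of this projection on an arbitrary expansion $\T\bm{z}$. The same framework is used by Adcock and Seifi \cite[\S3.2]{AS}. The matrix version of Copp\'e, Huybrechs, Matthysen and Webb \cite[Lem.~3.3]{AZ} takes this route with a block SVD. So does the most concise proof known to us, that of Wu \cite[(A.4)]{Wu}. Oversampling is treated in \cite{AH2} and rounding errors in \cite{HH}; neither is considered here.

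Our argument borrows from a different subject. Pairing a residual with $f=(f-h)+h$, for an arbitrary competitor $h$, is how Barron, Cohen, Dahmen and DeVore analyze the orthogonal greedy algorithm \cite[(2.33)]{BCDD}, building on DeVore and Temlyakov \cite{DT}. Inequality \eqref{step2} below is the $\ell^2$ analogue of their step. It is an instance of the elementary half of the duality for $K$-functionals, of which $\Ee(f)$ is an example. The ratio of the two residual norms in \eqref{step1} is also familiar, from the stopping rule of LSQR \cite{PS}. Finally, two-sided comparisons of regularization errors with distance functions and $K$-functionals, in the spirit of \eqref{joint}, are known for inverse problems \cite{Andreev,FHM}. Our contribution is to observe that the residual argument applies to the truncated SVD and replaces the projection analysis with no loss in the constants.

\section{Preliminaries}\label{s:prelim}

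\subsection{Synthesis and Gram operators}

Throughout, $\rH$ is a complex Hilbert space, $\bbC^N$ has the Euclidean norm, and inner products are linear in their first argument. Unless stated otherwise, $\{\phi_n\}_{n\in I_N}$ is any family of $N$ elements of $\rH$. It may be linearly dependent. The synthesis operator $\T:\bbC^N\to\rH$, its adjoint and the Gram matrix are
\[
\T\bm{z}=\sum_{n\in I_N}z_n\phi_n,\qquad
\Ts f=\{\ip{f}{\phi_n}\}_{n\in I_N},\qquad
\G=\Ts\T .
\]

\subsection{The truncated SVD}

Since $\G$ is positive semidefinite, its SVD is given by an orthonormal basis of eigenvectors $\bm{v}_n$ with eigenvalues $\sigma_n\geq0$. For $f\in\rH$, $\bm{y}=\Ts f$ and $\epsilon>0$, the regularized coefficients and approximation are defined, as in \cite[\S5.2]{AH}, by
\begin{equation}\label{def}
\xe=\sum_{\sigma_n>\epsilon}\frac{\ip{\bm{y}}{\bm{v}_n}}{\sigma_n}\,\bm{v}_n,
\qquad \Pe f=\T\xe .
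\end{equation}

\section{Analysis of the truncated SVD approximation}

\subsection{The error bound}\label{ss:error}

\begin{theorem}[Adcock and Huybrechs]\label{t:error}
For every $f\in\rH$, $\epsilon>0$ and $\bm{z}\in\bbC^N$,
\[
\nm{f-\Pe f}\leq\nm{f-\T\bm{z}}+\sqrt{\epsilon}\,\nm{\bm{z}} .
\]
\end{theorem}

\begin{proof}
Let $r=f-\T\xe$ and $\bm{d}=\Ts r=\bm{y}-\G\xe$. By \eqref{def}, $\bm{d}$ is a combination of the $\bm{v}_n$ with $\sigma_n\leq\epsilon$. Hence $\ip{\xe}{\bm{d}}=0$ and $\nm{\T\bm{d}}^2=\ip{\G\bm{d}}{\bm{d}}\leq\epsilon\nm{\bm{d}}^2$. By Cauchy--Schwarz,
\begin{equation}\label{step1}
\nm{\bm{d}}^2=\ip{r}{\T\bm{d}}\leq\sqrt{\epsilon}\,\nm{r}\nm{\bm{d}},
\qquad\text{so}\qquad \nm{\bm{d}}\leq\sqrt{\epsilon}\,\nm{r},
\end{equation}
and by Cauchy--Schwarz again,
\begin{equation}\label{step2}
\nm{r}^2=\ip{f-\T\bm{z}}{r}+\ip{\bm{z}-\xe}{\bm{d}}
\leq\left(\nm{f-\T\bm{z}}+\sqrt{\epsilon}\,\nm{\bm{z}}\right)\nm{r}.
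\end{equation}
Divide by $\nm{r}$, the case $r=0$ being trivial.
\end{proof}

Taking the infimum over $\bm{z}$ gives \eqref{main}.

\subsection{Conditioning and coefficients}\label{ss:coeff}

We turn to the two accompanying theorems of \cite{AH}. Let $\bm{R}=\sum_{\sigma_n>\epsilon}\sigma_n^{-1}\bm{v}_n\bm{v}_n^*$, so that $\xe=\bm{R}\bm{y}$. This matrix is Hermitian and commutes with $\G$. The conditioning estimate takes one line, and we include the calculation of \cite{AH} for completeness.

\begin{proposition}[Adcock and Huybrechs]\label{p:cond}
The absolute condition number of the map $\bm{y}\mapsto\T\bm{R}\bm{y}$, that is, its operator norm, is at most $1/\sqrt{\max\{\epsilon,\sigma_{\min}(\G)\}}$.
\end{proposition}

\begin{proof}
For $\bm{u}\in\bbC^N$ we have
$\nm{\T\bm{R}\bm{u}}^2=\ip{\G\bm{R}\bm{u}}{\bm{R}\bm{u}}
=\sum_{\sigma_n>\epsilon}|\ip{\bm{u}}{\bm{v}_n}|^2/\sigma_n$.
\end{proof}

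For the second part of the next theorem, recall that a countable family $\{\phi_n\}_{n\in I}$ is a frame with bounds $A,B>0$ if $A\nm{g}^2\leq\sum_{n\in I}|\ip{g}{\phi_n}|^2\leq B\nm{g}^2$ for all $g\in\rH$. We use two textbook consequences \cite{Chr}. First, $\nm{\sum_{n\in I}c_n\phi_n}\leq\sqrt{B}\nm{\bm{c}}$ for all $\bm{c}\in\ell^2(I)$. Second, the operator $\mathcal{S}g=\sum_{n\in I}\ip{g}{\phi_n}\phi_n$ is self-adjoint and invertible. The \emph{frame coefficients} of $f$ are $a_n=\ip{\mathcal{S}^{-1}f}{\phi_n}$, so that $f=\sum_{n\in I}a_n\phi_n$.

\begin{theorem}\label{t:coeff}
For every $f\in\rH$ and $\epsilon>0$,
\begin{equation}\label{joint}
\tfrac12\Ee(f)^2\leq\nm{f-\Pe f}^2+\epsilon\nm{\xe}^2\leq\Ee(f)^2 .
\end{equation}
Suppose in addition that $I_N\subseteq I$, where $\{\phi_n\}_{n\in I}$ is a frame with bounds $A$ and $B$. Let $\bm{a}$ be the frame coefficients of $f$, and let $\bm{a}^{\epsilon}_N\in\ell^2(I)$ be $\xe$ padded with zeros. Then
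\begin{equation}\label{framecoeff}
\nm{\bm{a}-\bm{a}^{\epsilon}_N}^2\leq
\left(1+\frac{B}{\epsilon}\right)\sum_{n\in I\setminus I_N}|a_n|^2
+\frac{\epsilon}{A}\nm{\bm{a}}^2 .
\end{equation}
\end{theorem}

\begin{proof}
Keep $r$ and $\bm{d}$ as before, and put $D=(\nm{r}^2+\epsilon\nm{\xe}^2)^{1/2}$. The choice $\bm{z}=\xe$ gives $\Ee(f)\leq\sqrt2D$. For the upper bound we repeat \eqref{step2}, pairing with $p=r+\epsilon g$ in place of $r$, where $g=\T\bm{R}\xe$. We have
\[
\Ts g=\xe,\qquad
\ip{f}{g}=\ip{\bm{y}}{\bm{R}\xe}=\nm{\xe}^2,\qquad
\ip{r}{g}=\ip{\bm{d}}{\bm{R}\xe}=0 .
\]
Also $\ip{f}{r}=\nm{r}^2+\ip{\xe}{\bm{d}}=\nm{r}^2$, so $\ip{f}{p}=D^2$. Proposition \ref{p:cond} and \eqref{step1} give, respectively,
\[
\nm{p}^2=\nm{r}^2+\epsilon^2\nm{g}^2\leq D^2,\qquad
\nm{\Ts p}^2=\nm{\bm{d}}^2+\epsilon^2\nm{\xe}^2\leq\epsilon D^2 .
\]
Thus, for every $\bm{z}\in\bbC^N$,
\[
D^2=\ip{f-\T\bm{z}}{p}+\ip{\bm{z}}{\Ts p}
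\leq\left(\nm{f-\T\bm{z}}+\sqrt{\epsilon}\,\nm{\bm{z}}\right)D,
\]
which proves \eqref{joint}.

For \eqref{framecoeff}, set $h=\mathcal{S}^{-1}f$, $\bm{a}_N=\{a_n\}_{n\in I_N}=\Ts h$ and $\tau^2=\sum_{n\in I\setminus I_N}|a_n|^2$. Then
\[
\xe-\bm{a}_N=\bm{R}\Ts(f-\T\bm{a}_N)-\bm{d}_h,\qquad
\bm{d}_h=\bm{a}_N-\G\bm{R}\bm{a}_N .
\]
Here $\bm{d}_h$ is the vector $\bm{d}$ formed with $h$ in place of $f$. It is therefore orthogonal to the range of $\bm{R}$, and hence to the first term. By \eqref{step1}, Theorem \ref{t:error} with $\bm{z}=\bm{0}$, and the lower frame bound,
\[
\nm{\bm{d}_h}^2\leq\epsilon\nm{h-\Pe h}^2\leq\epsilon\nm{h}^2\leq\frac{\epsilon}{A}\nm{\bm{a}}^2 .
\]
The first term has squared norm at most $B\tau^2/\epsilon$, because $\nm{\bm{R}\Ts}=\nm{\T\bm{R}}\leq1/\sqrt{\epsilon}$ and $f-\T\bm{a}_N=\sum_{n\in I\setminus I_N}a_n\phi_n$. It remains to note that $\nm{\bm{a}-\bm{a}^{\epsilon}_N}^2=\tau^2+\nm{\xe-\bm{a}_N}^2$.
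\end{proof}

Both coefficient estimates of \cite[\S5.3]{AH} follow. The first, $\nm{\xe}\leq\Ee(f)/\sqrt{\epsilon}$, is obtained by dropping a term from \eqref{joint}. The second, $\nm{\bm{a}-\bm{a}^{\epsilon}_N}\leq(1+\sqrt{B/\epsilon})\,\tau+\sqrt{\epsilon/A}\,\nm{\bm{a}}$, is obtained from \eqref{framecoeff} by subadditivity of the square root.

\subsection{Discussion and an example}\label{ss:discussion}

Starting from the definition \eqref{def}, the proof in \cite{AH} has four steps:
\begin{itemize}
\item[(i)] introduce the singular functions $\xi_n=\T\bm{v}_n$ and show that they are orthogonal;
\item[(ii)] expand $\Pe f$ in these functions and deduce that $\Pe$ is an orthogonal projection;
\item[(iii)] expand $\T\bm{z}-\Pe\T\bm{z}$ to show that its norm is at most $\sqrt{\epsilon}\nm{\bm{z}}$ for every $\bm{z}$;
\item[(iv)] combine (ii) and (iii) by the triangle inequality.
\end{itemize}
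The matrix proofs in \cite{AZ,Wu} take (i) from the SVD of the matrix that plays the role of $\T$, and then carry out (ii)--(iv).

These proofs are already short, so the gain lies mainly in what has to be established. The proof of Theorem \ref{t:error} uses none of (i)--(iii). It constructs no basis or subspace of $\rH$, and it never decomposes $\bm{z}$. It also never applies the method to any function but $f$, so even the linearity of $\Pe$ plays no part. The following consequence records exactly what is used.

\begin{corollary}\label{c:any}
Let $f\in\rH$ and $\epsilon>0$, let $\bm{x}\in\bbC^N$, and put $\bm{d}=\Ts f-\G\bm{x}$. If
\begin{equation}\label{test}
\operatorname{Re}\ip{\bm{x}}{\bm{d}}\geq0
\qquad\text{and}\qquad
\ip{\G\bm{d}}{\bm{d}}\leq\epsilon\nm{\bm{d}}^2,
\end{equation}
then $\nm{f-\T\bm{x}}\leq\Ee(f)$.
\end{corollary}

\begin{proof}
Use \eqref{step1} and \eqref{step2} with $\bm{x}$ in place of $\xe$, taking real parts in \eqref{step2}.
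\end{proof}

\noindent\textbf{Example. Conjugate gradients.}
Suppose that the $\phi_n$ are linearly independent, and apply the conjugate gradient method to \eqref{system} in exact arithmetic, starting from zero. Each iterate is orthogonal to its own residual, and the residual vanishes after at most $N$ steps \cite{HS}. The first condition in \eqref{test} therefore holds at every step, and the second holds at or before step $N$. The first iterate that satisfies it has error at most $\Ee(f)$. This iterate generally depends nonlinearly on $f$, and it is found without computing any eigenvector. We claim no bound on its norm.

\section{Conclusions and further research}

The error bound for numerical frame approximation follows from two properties of the residual of the Gram system: it is orthogonal to the computed coefficients, and its Rayleigh quotient is at most $\epsilon$. For the truncated SVD, both can be read off from the definition.

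For any other solver, the conditions \eqref{test} can be checked using two products with $\G$, with no knowledge of $f$ beyond the data $\bm{y}$. We have not studied whether this check is reliable in floating-point arithmetic when $\epsilon$ is close to the unit roundoff. The framework of \cite{HH} would be a natural setting for that question.

\end{document}
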